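# Dijkstra's Algorithm with Stale Predictions to Solve the Many-Targets Shortest-Path Problems of Weighted Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum weight matching in a bipartite graph with $n$ nodes per side and $m$ edges can be computed by solving $n$ instances of the *single-source many-targets shortest path problem (SSMTSP)*. Feijen and Schäfer accelerate such a search by predicting its distance, and their ideal benchmark is the algorithm Oracle, which is told the exact distance. We ask whether Oracle is still the limit when the $n$ instances are considered together, and show that it is not.

We give a deterministic algorithm that keeps its shortest path trees between searches and uses outdated dual values as predictions. It solves the instances online and exactly, and it maintains a certificate of optimality. On every graph, if the weights are independent, at most $1$, and have densities bounded by $\varphi$, its expected total running time is $O(\varphi m\log^2 n)$. Thus an exact maximum weight matching can be maintained under one-sided node arrivals in smoothed near-linear time. The linear dependence on $\varphi$ is optimal under the OMv conjecture. We also determine the exact distribution of the size of Oracle's searches on complete graphs with exponential costs. There, Oracle needs $\Omega(n^{3/2})$ queue operations in expectation, whereas our algorithm needs $O(n\log^2 n)$ queue and tree operations.

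## 1 Introduction

Algorithms with predictions use an estimate of the solution to save work, while remaining correct if the estimate is wrong. Feijen and Schäfer (2021) apply this idea to the SSMTSP. Here we are given a directed graph with non-negative arc weights, a source and a set of targets, and we seek a shortest path from the source to any target. Its length is denoted by $D$.

Bast et al. (2003) had modified Dijkstra's algorithm to prune every arc that leads beyond the best target seen so far. Feijen and Schäfer also predict $D$, and keep nodes beyond the prediction in a reserve set. They require a dual certificate of optimality, and they measure their algorithm against Oracle, the pruning algorithm started with the true value of $D$. Oracle settles every node at distance less than $D$, which they regard as the least work that a certificate allows.

Both papers name weighted bipartite matching as an application: the Hungarian method adds the nodes of one side, called rows, one at a time, and solves an SSMTSP instance for each. Both analyses, however, concern one isolated instance in which each node is a target with probability $q$, so that about $1/q$ nodes are settled. In the application, each instance is produced by the solution of the previous one. This suggests our question.

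> *On the instances that the matching application really produces, how much work does a perfect distance prediction leave, and is that work necessary?*

### 1.1 Our Contributions

1. We introduce the algorithm Dijkstra-Forest. After each row arrives, it outputs a shortest path of the corresponding instance and updates an optimal matching. It also maintains an optimal dual solution, any entry of which can be read in time $O(\log n)$. It is correct for all weights and needs no external prediction (Theorem 1).

2. Our main result concerns *partial random instances*. An adversary chooses the graph, the order of the rows, and a density bounded by $\varphi$ for each weight. The expected time for all $n$ instances together is $O(\varphi m\log^2 n)$, and the $n$ shortest paths have $O(\varphi m)$ edges in total in expectation (Theorem 3). We know of no earlier near-linear bound for this online problem, even for uniform weights.

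3. Under the online matrix-vector (OMv) conjecture, the factor $\varphi$ cannot be replaced by $\varphi^{1-\varepsilon}$. In particular, some randomness in the weights is necessary (Theorem 2).

4. On complete graphs with exponential costs, we describe the size of Oracle's search exactly, by an additive coalescent with immigration (Theorem 4). When a fraction $q\gg n^{-1/2}$ of the columns are targets, Oracle settles about
$$\frac13\Big(1+\frac1q+\frac1{q^2}\Big)$$
rows, rather than the $1/q$ that random targets suggest. This sums to $\Theta(n^{3/2})$, while our algorithm performs $O(n\log^2n)$ operations (Theorem 5).

Our savings come from sharing work between instances and storing the certificate implicitly. We claim no improvement for an isolated instance.

### 1.2 Related Work

**Algorithms with predictions.** Dinitz et al. (2021) and J. Chen et al. (2022) warm-start matching algorithms from predicted duals. Our treatment of edges follows the reserve set of Feijen and Schäfer: an item is put aside, and a prediction that proves too low is raised. The difference is that our predictions survive from one search to the next.

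**Matching algorithms.** With Fibonacci heaps, the $n$ instances take time $O(n(m+n\log n))$ (Fredman and Tarjan, 1987). Karp (1980) obtains expected time $O(n^2\log n)$ on complete graphs with random costs by postponing queue insertions. For polynomially bounded integer weights, a single optimal matching can be found in time $m^{1+o(1)}$ (L. Chen et al., 2022), and near-linear time has recently been announced (arXiv:2612.21496). These flow algorithms compute one optimum, whereas we compute one after every arrival.

Under row arrivals, Bosek et al. (2014) maintain a maximum cardinality matching in total time $O(m\sqrt n)$. The closest result to ours is that of Zheng and Henzinger (2023), who maintain a $(1-\varepsilon)$-approximate maximum weight matching in total time $O(m/\varepsilon)$, given sorted edges. They also use the fact that prices only rise to re-examine edges lazily, but their bound relies on price steps proportional to $\varepsilon$. An exact algorithm has no minimum step. Our lower bound follows the round-by-round reductions of Abboud and Vassilevska Williams (2014) and Dahlgaard (2016).

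**Data structures.** Moving whole subtrees is standard in parametric shortest path and network simplex algorithms (Young et al., 1991; Tarjan, 1997). Scheduling a check for the earliest moment at which a constraint could fail is the idea behind kinetic data structures (Basch et al., 1999). Our contribution is the bound on the number of such events.

**Random weights.** The bounded-density model of smoothed analysis is due to Beier and Vöcking (2006). In it, Brunsch et al. (2015) bound the number of successive shortest paths for minimum cost flow by $O(mn\varphi)$. Meir and Paz (2025) study dynamic graphs in which the updates, rather than the weights, are perturbed. Fixing all weights but one is the argument of the isolation lemma (Mulmuley et al., 1987).

For random assignment, Mordant (2026) and D'Ambrosio (2026) change variables from costs to potentials and a tree of tight edges. We use the same device in Section 4.3, combined with the way Pitman (1999) counts rooted forests.

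### 1.3 Organisation of Paper

Section 2 defines the instances and the random models. Section 3 presents the algorithm and proves it correct. Section 4 analyses worst-case, partial random and random instances, in this order. We report no experiments.

## 2 Preliminaries

The bipartite graph $G$ has rows $1,\dots,n$, which arrive in this order, $n$ columns and $m$ edges. By deleting isolated nodes and padding the smaller side, we may assume $m\ge n\ge2$. Edge $e$ has weight $w_e\le1$ and *cost* $c_e=1-w_e\ge0$. Additions, subtractions and comparisons of reals take constant time.

We give each row $i$ an extra *private* column $i^*$, joined only to $i$ by an edge of cost $1$. Let $G_k$ be the resulting graph on rows $1,\dots,k$. An *assignment* is a matching that covers all rows, and $\mathrm{opt}(G_k)$ is the minimum cost of one. Removing the private edges from an optimal assignment leaves a maximum weight matching of the first $k$ rows.

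### 2.1 The SSMTSP Instances of the Hungarian Method

The dual linear program has a variable $u_i$ for each row and a *price* $p_j$ for each column:
$$\max\ \sum_iu_i-\sum_jp_j\quad\text{subject to}\quad p\ge0,\qquad s_{ij}:=c_{ij}+p_j-u_i\ge0\ \text{ for all edges }(i,j).$$
We call $s_{ij}$ the *slack*. An edge of slack zero is *tight*.

A *state* of $G_k$ consists of a feasible dual $(u,p)$ and a rooted spanning forest $F$ of tight edges such that

- every root is a column of price zero, and
- every column either has exactly one child or is isolated in $F$.

Isolated columns are *free*. Matching each row to its parent gives an assignment $M$.

The costs are *generic* if they are positive and no cycle, and no path between two distinct columns, has alternating cost sum zero.

**Lemma 1.** *In every state, the following hold.*

*(a) $M$ is optimal, and $(u,p)$ is the componentwise least optimal dual.*

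*(b) All duals lie in $[0,1]$.*

*(c) If the costs are generic, no tight path joins two distinct columns of price zero, every edge outside $F$ has positive slack, and the state is unique.*

*Proof.* (a) Optimality follows from complementary slackness. Let $(u',p')$ be any optimal dual, so that $M$ is tight for it too. We go down each tree. At the root, $p_j=0\le p'_j$. If $p_j\le p_j'$ and $i$ is the child of $j$, then $u_i=c_{ij}+p_j\le u_i'$. If $u_i\le u_i'$ and $j$ is a child of $i$, then $p_j=u_i-c_{ij}\le u'_i-c_{ij}\le p_j'$.

(b) A private column cannot have both a parent and a child, so it is a root. Hence $u_i\le1$. Also $u_i\ge p_j\ge0$ for $(i,j)\in M$, and free columns have price zero.

(c) The alternating sum is zero on a tight cycle. On a tight path between two columns, it is the difference of their prices. This gives the first claim. A tight edge outside $F$ would close a tight cycle or connect two roots. Thus $F$ is the set of tight edges and its roots are the columns of price zero, so (a) gives uniqueness. ∎

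Given a state of $G_{k-1}$, set $u_k=0$ and add $k^*$ as a free column. The SSMTSP instance $I_k$ has an arc $i\to j$ of weight $s_{ij}$ for each edge outside $M$, and an arc $j\to i$ of weight zero for each edge of $M$. The source is row $k$ and the targets are the free columns. Let $\delta(v)$ be the distance from the source to $v$, and $D_k$ the distance to the nearest target. The Hungarian method augments $M$ along a shortest path and raises the dual of each node $v$ by $(D_k-\delta(v))_+$.

### 2.2 Random Models

In the *partial random model*, an adversary fixes the graph, the order of the rows and, for every edge, a density on $[0,\infty)$ bounded by $\varphi\ge1$. The costs are then drawn independently. Uniform weights in $[0,1]$ have $\varphi=1$. Adversarial costs plus uniform noise from $[0,\eta]$ have $\varphi=1/\eta$. Unlike in the model of the same name of Feijen and Schäfer, every non-private edge carries some randomness.

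In the *random model*, $G$ is complete and the costs are independent exponentials of mean $1$. This is a special case with $\varphi=1$.

In both models the costs are generic almost surely, because every cycle and every path between distinct columns contains a non-private edge.

## 3 Dijkstra's Algorithm with Stale Predictions

Two observations drive the algorithm. First, the arcs of $F$ have weight zero. Once the search reaches a column, its entire subtree lies at the same distance and can be settled in one step.

Second, the edges leaving that subtree need not be scanned. Edge $e=(i,j)$ becomes tight when $u_i$ reaches $c_e+p_j$. We predict this value from the last price of $j$ that $e$ has seen. Prices only rise, so the prediction is never too high, and we can ignore $e$ until $u_i$ reaches it.

### 3.1 Detailed Description of Dijkstra-Forest

Each row $i$ keeps its edges outside $F$ in a binary heap $\mathrm{PQ}_i$. The key $\kappa_e$ of an edge is its prediction. The *gap* of row $i$ is the minimum key in $\mathrm{PQ}_i$ minus $u_i$, and is infinite if the heap is empty. Initially all columns are free.

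Phase $k$ solves $I_k$. We write $S$ for the current tree containing row $k$.

```
Algorithm 1: phase k of Dijkstra-Forest

 1  u_k = 0; make k a one-node tree; L = ∅
    build PQ_k from the edges e of row k, with keys κ_e = c_e
 2  loop
 3      let i be a row of S with minimum gap Δ
 4      add Δ to the dual of every node of S
 5      e = (i,j) = PQ_i.Remove-Min(); add e to L           // e wakes up
 6      if j ∈ S: continue                                  // e is in reserve
 7      if c_e + p_j > u_i:                                 // prediction too low
            PQ_i.Insert(e, c_e + p_j); continue
 8      if j has a parent i': cut (i',j); add (i',j) to L   // (i',j) is in reserve
 9      make j a child of i                                 // settles j's subtree
10      if j was free: leave the loop
11  output the tree path from k to j; re-root S at j
12  for each e = (i,j) in L \ F: put e into PQ_i with key c_e + p_j,
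        replacing its old entry if there is one
```

We store $F$ in two standard structures, each of which takes amortised time $O(\log n)$ per operation.

- The dynamic trees of Sleator and Tarjan (1983) support linking, cutting, re-rooting, and finding the parent or root of a node.
- Euler tour trees (Tarjan, 1997) support linking, cutting, reading or changing the value of a node, adding a number to all values in a tree, and finding the minimum value in a tree. We keep one copy for the duals and one for the gaps.

An edge is *touched* in a phase if it belongs to $L$ at the end of that phase. Let $X$ be the number of pairs of an edge and a phase in which it is touched. Let $Y$ be the total number of edges on the output paths.

### 3.2 Correctness Proof

**Theorem 1.** *For arbitrary non-negative costs, phase $k$ outputs a shortest path of $I_k$, raises the dual of each node $v$ by $(D_k-\delta(v))_+$, and ends in a state of $G_k$. The total running time is $O(m+(X+Y)\log n)$, which is $O(nm\log n)$ in the worst case.*

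We derive the theorem from the following invariant.

**Invariant 1.** *At the start of each iteration of the loop:*

*(P1) The dual is feasible and all edges of $F$ are tight.*

*(P2) The root of $S$ is $k$, and all other roots are columns of price zero. Free columns are isolated. The only child of any other column is the row matched to it at the start of the phase.*

*(P3) Each edge $e=(i,j)$ of $G_k$ is in exactly one of three places: in $F$; in $\mathrm{PQ}_i$, with $u_i\le\kappa_e\le c_e+p_j$; or in reserve, with $e\in L$ and $j\in S$.*

*Proof.* We use induction over the whole run. Suppose that the previous phase ended in a state satisfying (P3) with no edge in reserve. Then line 1 establishes the invariant.

Since $k^*$ is free, the edge $(k,k^*)$ lies in $\mathrm{PQ}_k$. Hence $0\le\Delta<\infty$. Line 4 lowers the slack only of edges from a row in $S$ to a column outside $S$. By (P3), all these edges are in heaps. The choice of $\Delta$ preserves $u_i\le\kappa_e$, and rising prices preserve $\kappa_e\le c_e+p_j$. So the dual stays feasible, and the edges of $F$ stay tight.

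Lines 6 and 7 clearly preserve (P3). If line 8 is reached, then $e$ is tight and $j\notin S$. Lines 8 and 9 move the subtree of $j$ into $S$. No column changes its child, and the cut edge now has its column in $S$. If the loop continues, the invariant holds again.

If the loop ends, $j$ is a leaf of $S$ with price zero. Re-rooting gives it one child and exchanges the parent and child of every other column on the path. The result is a state of $G_k$, whose assignment is the old one augmented along the path. Line 12 then empties the reserve and preserves (P3). ∎

*Proof of Theorem 1.* An edge wakes up at most twice per phase. Indeed, after line 7 its key is exact for as long as $j\notin S$. At its next wake-up it therefore goes into reserve or becomes an edge of $S$, and it stays there until the loop ends. Hence each phase terminates. Every iteration uses $O(1)$ heap and tree operations, as does every edge handled in lines 11 and 12. Building the heaps takes time $O(m)$. Finally, $X+Y=O(nm)$.

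Let $r(v)\ge0$ be the total increase of the dual of $v$ in phase $k$, and put $\pi(v)=r(k)-r(v)$. For an arc $i\to j$ of weight $\ell$, the new slack is $\ell+r(j)-r(i)\ge0$. The ends of an old matching edge have equal increases. So every arc $v\to v'$ of weight $\ell$ satisfies $\pi(v')\le\pi(v)+\ell$, with equality on the arcs of $S$ before re-rooting.

As $\pi(k)=0$, we get $\delta\ge\pi$, with equality on $S$. Moreover, $\pi=r(k)$ on all targets and on all nodes outside $S$. Hence $D_k=r(k)$, the output path is shortest, and $r(v)=(D_k-\delta(v))_+$. ∎

We record two consequences. First, the least optimal duals of $G_k$ are non-decreasing in $k$. Second, the slacks telescope along the output path, so phase $k$ ends with $u_k=D_k=\mathrm{opt}(G_k)-\mathrm{opt}(G_{k-1})$. The least optimal dual does not depend on the order of the rows, so any row may be taken last. In every state of $G_k$, therefore,
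$$u_i=\mathrm{opt}(G_k)-\mathrm{opt}(G_k-i).\tag{1}$$
This identity is classical (Leonard, 1983).

## 4 Bounds on Savings

### 4.1 Worst-case Instances

We first show that the running time must grow with $\varphi$. In the *OuMv problem*, a Boolean $N\times N$ matrix $A$ is given. Then $N$ pairs of Boolean vectors $(\alpha^t,\beta^t)$ arrive, and each Boolean product $(\alpha^t)^{\top}A\beta^t$ must be reported before the next pair is shown. Henzinger et al. (2015) prove that, under the OMv conjecture, no algorithm with error probability at most $1/3$ does this in time $O(N^{3-\varepsilon})$, for any $\varepsilon>0$.

**Theorem 2.** *There is a family of partial random instances with $n,m=\Theta(N^2)$ and $\varphi=\Theta(N)$ with the following property. Suppose that an online algorithm reports the partner of each new row in the current optimal assignment, in expected total time at most $T$ on this family. Then OuMv can be solved in time $O(T+N^2)$ with error probability at most $1/3$.*

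The conjecture thus excludes $T=O((\varphi m)^{1-\varepsilon})$ on this family. The reduction works in any machine model in which the costs can be sampled. On a word RAM, their digits are drawn on demand.

*Proof.* We multiply all costs by $C=2N+2$, so that private edges cost $C$. Every other cost is a nominal value plus independent uniform noise from $[0,1/8]$. This gives $\varphi=8C$.

The columns are $g_a$, $h_b$, $z_{b,t}$ and $o_t$, for $a,b,t\in\{1,\dots,N\}$. The following rows arrive first.

- Row $R_a$ has edges of nominal cost $0$ to $g_a$ and to each $h_b$ with $A_{ab}=1$.
- Row $R'_b$ has an edge of nominal cost $0$ to $h_b$, and one of nominal cost $2t$ to each $z_{b,t}$.

To *block* a column, we add a row whose only non-private edge leads to that column, at nominal cost $0$. Round $t$ has three steps.

1. Block each $z_{b,t}$ with $\beta^t_b=0$.
2. Add a row $Q_t$, with an edge of nominal cost $2t+1$ to $o_t$ and edges of nominal cost $0$ to all $g_a$ with $\alpha^t_a=1$.
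3. Block the remaining columns $z_{b,t}$.

Consider the moment after step 2. Let $M_0$ match each $R_a$ to $g_a$, each $R_b'$ to $h_b$, each $Q_s$ to $o_s$, and each blocking row to the column it blocks. A row can displace only rows of a later type in the order $Q$, $R$, $R'$, blocking. So any assignment differs from $M_0$ by disjoint alternating paths. Each contains at most four rows and ends in a column left free by $M_0$.

The last edge of such a path has nominal cost $2t$ if it enters an unblocked $z_{b,t}$, and at least $2t+2$ otherwise. The path saves nominal cost only if its first row is some $Q_s$, and then it saves $2s+1$. Hence its nominal effect is $-1$ if it has the form
$$Q_t,\ g_a,\ R_a,\ h_b,\ R_b',\ z_{b,t}\qquad\text{with }\alpha^t_a=A_{ab}=\beta^t_b=1,$$
and at least $+1$ otherwise. The noise changes the effect by at most $1/2$.

So the optimal assignment matches $Q_t$ to $o_t$ exactly when $(\alpha^t)^\top A\beta^t=0$. By Markov's inequality, we may stop the algorithm after $3T$ steps. ∎

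### 4.2 Partial Random Instances

The duals depend on all the costs, so we cannot treat the slack of an edge as a fresh random variable in each phase. Instead, we compare the whole run with the run in which that edge is missing.

Fix a non-private edge $e=(i,j)$. For $k\ge i$, let $x_k$ and $y_k$ be the least optimal duals of $i$ and $j$ in $G_k-e$. Let $\Lambda_e\le1$ be the largest entry of the least optimal dual of $G_n-e$. These quantities do not depend on $c_e$. Both sequences are non-decreasing and lie in $[0,\Lambda_e]$. Put
$$\sigma_k=c_e+y_k-x_k,$$
and let $F_k$ be the forest after phase $k$ of the actual run.

**Lemma 2.** *For generic costs, $e\notin F_k$ if and only if $\sigma_k>0$. In that case, $G_k$ and $G_k-e$ have the same least optimal dual.*

*Proof.* If $\sigma_k>0$, a state of $G_k-e$ is also a state of $G_k$, and the latter is unique. Conversely, if $e\notin F_k$, the state of $G_k$ is also a state of $G_k-e$. Then $\sigma_k$ is the slack of $e$, which is positive by Lemma 1(c). ∎

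If $e$ receives an exact key when its slack is $\sigma$, it sleeps until $u_i$ has grown by $\sigma$. It can therefore wake up often only while its slack is small. The next lemma shows that each scale of slack causes few wake-ups on average.

**Lemma 3 (Key Lemma).** *Let $(x_k)$ and $(y_k)$ be fixed non-decreasing sequences in $[0,\Lambda]$ with at most $n$ terms. Let $c$ have density at most $\varphi$, and put $\sigma_k=c+y_k-x_k$. Call a set $B$ of indices* spaced *if $0<\sigma_k\le\Lambda$ for all $k\in B$, and $x_{k'}\ge x_k+\sigma_k$ for all $k<k'$ in $B$. The expected size of a largest spaced set is at most*
$$\varphi\Lambda\,(1+3\lceil\log_2n\rceil).$$

*Proof.* Each index has $0<\sigma_k\le\Lambda/n$ with probability at most $\varphi\Lambda/n$. Such indices contribute at most $\varphi\Lambda$ in expectation.

Every other index of a spaced set has $\theta<\sigma_k\le2\theta$ for one of the scales $\theta=2^{-h}\Lambda$, where $h=1,\dots,\lceil\log_2n\rceil$. Fix a scale, and partition $[0,\Lambda]$ into $2^h$ intervals of length $\theta$. For each interval $J$, a spaced set contains at most one index of this scale with $x_k\in J$.

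Let $a$ be the left end of $J$. Let $y_J^-$ and $y_J^+$ be the least and greatest $y_k$ over all indices with $x_k\in J$, ignoring intervals that have no such index. If some index of this scale has $x_k\in J$, then
$$c=\sigma_k+x_k-y_k\in[\,a+\theta-y_J^+,\ a+3\theta-y_J^-\,].$$
This is a fixed interval, so the event has probability at most $\varphi(2\theta+y_J^+-y_J^-)$.

Because both sequences are monotone, $\sum_J(y_J^+-y_J^-)\le\Lambda$. Summing over $J$, each scale contributes at most $3\varphi\Lambda$. ∎

**Theorem 3.** *In the partial random model, let $W=\varphi\sum_e\mathbf E[\Lambda_e]\le\varphi m$, where the sum is over the non-private edges. Then*
$$\mathbf E[X]\le n+3W(1+\lceil\log_2n\rceil)\qquad\text{and}\qquad\mathbf E[Y]\le2n+2W.$$
*In particular, Dijkstra-Forest solves all $n$ instances in expected time $O(\varphi m\log^2n)$.*

*Proof.* Suppose that a private edge $(i,i^*)$ wakes up. It is not in $F$, so $i^*$ is free and the edge is tight. The phase ends, and $i^*$ becomes a root with child $i$. The edge is never cut afterwards, since no other edge reaches $i^*$. Thus each private edge is touched at most once and enters the assignment at most once.

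Now fix a non-private edge $e=(i,j)$, and condition on all other costs. Put $x_{i-1}=y_{i-1}=0$, so that $\sigma_{i-1}=c_e>0$.

*Phases with $\sigma_k\le0$.* Here $e\in F_k$. An edge that is cut stays in reserve until the loop ends. So if $e$ is touched in phase $k$, it started the phase outside $F$, and $\sigma_{k-1}>0$. This requires
$$x_{k-1}-y_{k-1}<c_e\le x_k-y_k,$$
which has probability at most $\varphi(x_k-x_{k-1})$. The sum over $k$ is at most $\varphi\Lambda_e$.

*Phases with $\sigma_k>0$.* Suppose that $e$ is touched in two such phases $k<k'$. By Lemma 2, line 12 of phase $k$ gives it the key $c_e+y_k=x_k+\sigma_k$. It is not touched again until $u_i$ reaches this key. After phase $k'$ we have $u_i=x_{k'}$, and therefore $x_{k'}\ge x_k+\sigma_k$.

Hence the phases in which $e$ is touched and $0<\sigma_k\le\Lambda_e$ form a spaced set, and the Key Lemma applies. The same inequality shows that $e$ is touched in at most one phase with $\sigma_k>\Lambda_e$. Moreover, if $c_e>\Lambda_e$, then all $\sigma_k$ are positive and $u_i$ never reaches the initial key $c_e$. So this one phase contributes at most $\mathbf P(c_e\le\Lambda_e)\le\varphi\Lambda_e$.

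Altogether, $e$ is touched in at most $3\varphi\Lambda_e(1+\lceil\log_2n\rceil)$ phases in expectation. This proves the bound on $X$.

*Path lengths.* For $k\ge i$, put $z_k=\mathrm{opt}(G_k-i-j)-\mathrm{opt}(G_k-i)$. We have $0\le z_k\le1$, because a row that loses column $j$ can move to its private column.

Consider the instance in which row $i$ keeps only its private edge and $e$, the latter at cost zero. By (1), the least optimal dual of row $i$ after phase $k$ of this instance is $\min\{1,z_k\}=z_k$. Hence $z_k$ is non-decreasing. It does not depend on $c_e$.

The cheapest assignment of $G_k$ containing $e$ costs $\mathrm{opt}(G_k-i)+c_e+z_k$. By (1), the cheapest one avoiding $e$ costs $\mathrm{opt}(G_k-i)+x_k$. With $z_{i-1}=0$, edge $e$ can therefore enter the assignment in phase $k$ only if
$$x_{k-1}-z_{k-1}\le c_e\le x_k-z_k.$$
This again has probability at most $\varphi(x_k-x_{k-1})$, so $e$ enters at most $\varphi\Lambda_e$ times in expectation. At least half of the edges of each output path enter the assignment, which proves the bound on $Y$.

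The running time follows from Theorem 1. ∎

The time bound also allows columns to be deleted, in an order fixed in advance. We halve all weights, and simulate a deletion by a new row that is adjacent only to the deleted column, with a weight uniform in $[3/4,1]$. Every maximum weight matching uses these edges, and $\varphi$ grows by only a constant factor.

### 4.3 Random Model

We now compute the work that a perfect prediction leaves. Let $K_k$ be the number of rows at distance less than $D_k$ in $I_k$. Oracle removes each of them from its queue and scans its edges. By Theorem 1, they are exactly the rows whose duals increase in phase $k$.

**Lemma 4.** *For generic costs, $K_k$ is the number of rows in the tree of $F_k$ that contains row $k$.*

*Proof.* Only nodes of $S$ are raised, so we must show that every row of $S$ is raised. Since costs are positive, phase $k$ ends with $u_k>0$, and some execution of line 4 has $\Delta>0$.

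Consider the first column $j$ linked in line 9 after the last such execution. The duals already have their final values. If $j$ were not free, tight edges would join the matched root of its former tree to $S$, and hence to the free column reached at the end of the phase. Both columns have price zero, contradicting Lemma 1(c). So $j$ is free, and no row joins $S$ after the last increase. ∎

Until the end of the proof of Theorem 5, we omit the private columns; equivalently, we give them a very large cost. We restore them there.

Consider the following process on clusters. Stage $a=1,\dots,n$ begins by adding a cluster of size one. It lasts for an independent exponential time of rate $f_a=n-a+1$. During the stage, any two clusters of sizes $s$ and $s'$ merge at rate $(s+s')/a$.

**Theorem 4.** *For each $k$, the numbers of rows in the trees of $F_k$ that contain a row are distributed as the cluster sizes at the end of stage $k$. Consequently, $K_k$ is distributed as the size of a cluster chosen with probability proportional to its size. Moreover, the largest dual $U$ after phase $n$ satisfies $\mathbf E[U^2]=O(\log^2n/n^2)$.*

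*Proof.* Fix a rooted forest $F$ of the shape required of a state. The equations $c_{ij}=u_i-p_j$ for $(i,j)\in F$ map the duals of the non-root nodes to the costs on $F$. Ordered from the roots downwards, this map is triangular with determinant $\pm1$. Each edge outside $F$ has non-negative slack with probability $\exp(-(u_i-p_j)_+)$. As the state is almost surely unique, $(F,u,p)$ has density
$$\mathbf 1\{u_i>p_j\text{ for all }(i,j)\in F\}\ \exp\Big(-\sum_{i\le k}\sum_{j\le n}(u_i-p_j)_+\Big)\tag{2}$$
on the region where all non-root duals are positive.

Lower a level $t$ from $\infty$ to $0$, and let each non-root node *appear* when $t$ passes its dual. Let $a(t)$ and $b(t)$ count the rows and columns that have appeared. The double sum in (2) equals $\int_0^\infty a(t)(n-b(t))\,dt$.

Given $F$ and the order of appearance, the lengths of the level intervals spent in the successive *positions* $(a,b)$ with $a\ge1$ are thus independent exponentials of rates $a(n-b)$. Integrating them out gives a factor $1/(a(n-b))$ for each position.

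Regard a non-root column as an edge from its parent row to its child row. The indicator in (2) says that both rows appear before the column. So the sweep builds a rooted forest on the rows. A row adds a singleton, and a column attaches the root of one tree to a node of another. In position $(a,b)$ there are $a-b$ trees and $a(a-b-1)$ possible attachments.

A *history* records the sequence of these steps, with rows named by order of appearance. To recover $F$ and the order from a history, we choose

- labels for the rows, in $k!$ ways, and
- labels for the $k$ matched columns, first the non-root columns and then the roots, in $n!/(n-k)!=\prod_{a\le k}f_a$ ways.

Let $(a,b_a)$ be the last position with $a$ rows. Every other position is left by an attachment. The factors $1/a$ of the positions $(a,b_a)$ cancel $k!$, so the history has probability
$$\prod_{\substack{\text{attachments}\\ \text{made in }(a,b)}}\frac{1/a}{n-b}\ \cdot\ \prod_{a=1}^k\frac{f_a}{n-b_a}.\tag{3}$$

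Now let each possible attachment occur at rate $1/a$, and let stage $a$ end at rate $f_a$. The total rate in position $(a,b)$ is $(a-b-1)+f_a=n-b$. So this process also gives each history the probability (3). Two trees of sizes $s$ and $s'$ can be joined by $s+s'$ attachments, which proves the first claim. The second follows from Lemma 4, because the law of $F_k$ is invariant under permutations of the rows.

Finally, let $k=n$. Given the history, $U$ is a sum of independent exponentials with total mean $\sum1/(a(n-b))$. Every position has $a\ge b+1$. Positions left by an attachment have distinct values of $b$, and the others have distinct values of $a$. So the mean is at most
$$2\sum_{a=1}^n\frac1{a(n-a+1)}=O(\log n/n).$$
The variance of a sum of independent exponentials is at most the square of its mean. ∎

**Theorem 5.** *Consider the random model. Let $f=n-k+1$ and $q=f/n$. Uniformly for $f\ge\sqrt n$,*
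$$\mathbf E[K_k]=\frac13\Big(1+\frac1q+\frac1{q^2}\Big)\Big(1+O\big(\sqrt n/f\big)\Big).$$
*Furthermore, $\sum_k\mathbf E[K_k]=\Theta(n^{3/2})$. So in expectation Oracle performs $\Omega(n^{3/2})$ queue operations and scans $\Omega(n^{5/2})$ edges. Apart from building its heaps in time $O(n^2)$, Dijkstra-Forest performs $O(n\log^2n)$ heap and tree operations in expectation.*

*Proof.* Let $Z_r$ be the sum of the $r$-th powers of the cluster sizes, and let $\mathcal L$ be the generator of the merging process in stage $a$. Merging clusters of sizes $s$ and $s'$ increases $Z_2$ by $2ss'$. Summing over pairs of clusters gives
$$\mathcal LZ_2=2Z_2-\frac{2Z_3}a,\qquad \mathcal L(Z_2^2)=2Z_2\,\mathcal LZ_2+\frac4a(Z_3Z_2-Z_5)=4Z_2^2-\frac{4Z_5}a.$$
The stage has an exponential duration of rate $f_a$. Hence every function $g$ of the cluster sizes satisfies
$$f_a\big(\mathbf E[g(\text{end})]-\mathbf E[g(\text{start})]\big)=\mathbf E[\mathcal Lg(\text{end})].$$

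At the end of stage $a$, let $\mu_a=\mathbf E[Z_2]$, $\nu_a=\mathbf E[Z_2^2]^{1/2}$ and $\rho_a=\mathbf E[Z_3]$, with $\mu_0=\nu_0=0$. The new singleton adds $1$ to $Z_2$. Using Minkowski's inequality for the second relation, we obtain
$$(f_a-2)\mu_a=f_a(\mu_{a-1}+1)-2\rho_a/a,\qquad(f_a-4)\nu_a^2\le f_a(\nu_{a-1}+1)^2.\tag{4}$$

Let $f_a\ge5$. Since $f_a(f_a-4)\le(f_a-2)^2$, the second relation gives $(f_a-4)\nu_a\le(f_a-2)(\nu_{a-1}+1)$. After multiplication by $f_a-3$ this telescopes, because $f_{a-1}=f_a+1$. We get $(f_a-3)(f_a-4)\nu_a\le an^2$. As $Z_3\le Z_2^{3/2}$,
$$\rho_a\le\nu_a^{3/2}=O(a^{3/2}n^3/f_a^3).$$

Multiplying the first relation in (4) by $f_a-1$ and summing gives
$$(f-1)(f-2)\,\mu_k=\sum_{a\le k}f_a(f_a-1)-\sum_{a\le k}\frac{2(f_a-1)\rho_a}a.\tag{5}$$
The first sum is $\frac k3(n^2+nf+f^2)(1+O(1/n))$. For $f\ge5$ we have $\sum_{a\le k}f_a^{-2}\le k/(n(f-1))$, so the second sum is
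$$O\Big(n^{7/2}\sum_{a\le k}f_a^{-2}\Big)=O\big(kn^2\cdot\sqrt n/f\big).$$
By Theorem 4, $\mathbf E[K_k]=\mu_k/k$, and the stated formula follows.

Summing the formula over $f\ge C\sqrt n$, for a large constant $C$, gives $\Omega(n^{3/2})$. For the upper bound, (5) shows that $\mathbf E[K_k]\le n^2/((f-1)(f-2))$ whenever $f\ge3$. We use this for $f\ge\sqrt n$, and $K_k\le n$ otherwise.

We now restore the private columns. If $U<1$, every state of the run remains a state when they are added, so all duals and all $K_k$ are unchanged. Since $\mathbf P(U\ge1)\le\mathbf E[U^2]$, each $\mathbf E[K_k]$ changes by $O(\log^2n/n)$. This is absorbed by the error terms. By Lemma 1(b), the largest final dual $U'$ in the presence of private columns always satisfies $U'\le U$.

It remains to bound $W$. Fix $e=(i,j)$. If $e\notin F_n$, then $U'=\Lambda_e$ by Lemma 2. If $e\in F_n$, then $U'\ge u_i\ge c_e$. In both cases $U'\ge\Lambda_e\min\{1,c_e\}$. The two factors are independent, and the second has mean at least $1/2$. Hence
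$$\mathbf E[\Lambda_e]\le2\,\mathbf E[U]=O(\log n/n).$$
So $W=O(n\log n)$, and Theorem 3 gives $\mathbf E[X+Y]=O(n\log^2n)$. ∎
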